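# Learning in Factored MDPs with Fading Influence without a Bound on the Transition Function's In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper introduces Fade-Hedge, a reinforcement learning algorithm for factored-state MDPs whose sample complexity does not depend on the in-degree of the transition function. Each of the $n$ factors may depend on all the others. In place of sparsity we assume a Dobrushin-type ergodicity condition: the total influence of the state on the reward $t$ steps later, summed over paths of the network, is at most $\beta\alpha^t$ with $\alpha<1$. For fixed $\alpha$, factor size and number of actions, Fade-Hedge attains an $\epsilon$-optimal return on a single trajectory after $\exp(\tilde O(\beta/\epsilon))\log n$ steps, and this exponent is optimal up to logarithmic factors. If $\beta$ and $\epsilon$ are also fixed, it runs in time polynomial in $n$ without a planning oracle. For rewards of total influence at most one, we obtain a sharp threshold at any small constant accuracy. A bound below one on the Dobrushin coefficient makes $O(\log n)$ steps sufficient, while a bound of one makes $e^{\Omega(n)}$ steps necessary.

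## 1. Introduction

A Markov Decision Process whose state consists of $n$ features has exponentially many states. A factored-state MDP (FMDP) describes it by a Dynamic Bayesian Network (DBN), in which each feature takes $d$ values and is updated from a set of parent features. The size $K$ of the largest parent set is called the in-degree. It is the usual measure of how hard the FMDP is to learn.

Kearns and Koller (1999) gave a sample efficient algorithm for a known DBN. Strehl et al. (2007) and Diuk et al. (2009) learn the DBN when $K$ is given. Chakraborty and Stone (2011) removed $K$ from the input for ergodic FMDPs, under a condition on the planning horizon. Guo and Brunskill (2017), under further assumptions, replaced $K$ by the in-degree of the necessary features. Regret bounds are now available for known structure (Osband & Van Roy, 2014; Chen et al., 2021) and unknown structure (Rosenberg & Mansour, 2021).

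All these bounds are exponential in the in-degree, and in general they must be (Rosenberg & Mansour, 2021). They are therefore of no use when every machine in a computer network affects every other machine slightly, although such a system may forget its initial state within a few steps. Nor can weak parents simply be dropped, since $n$ parents of influence $1/(2n)$ can together move a probability by $1/2$.

Chakraborty and Stone proposed that information about mixing can substitute for *knowing* the in-degree. We ask whether a quantitative form of ergodicity can substitute for *having* a small in-degree, with no parametric assumption on the transition tables. We prove two results.

1. If influence on the reward fades as $\beta\alpha^t$ (Condition F below), then $\exp(\tilde O(\beta/\epsilon))\log n$ steps suffice for an $\epsilon$-optimal return, even when $K=n$ (Theorem 5.3). Here $\tilde O$ hides a polynomial in $1/(1-\alpha)$ and $\log(d|A|\beta/\epsilon)$, where $A$ is the action set. So $\beta/\epsilon$ takes the place of $K$.
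2. For fixed $\alpha$, both $2^{\Omega(\beta/\epsilon)}$ steps and $\Omega(\log n)$ steps are necessary when $n$ is large and $\epsilon$ is small. With Dobrushin coefficient at most one, $e^{\Omega(n)}$ steps are necessary. With any larger bound on the coefficient, $\exp(\Omega(\sqrt{n/\log n}))$ steps are necessary even if the optimal policy mixes in $O(\log n)$ steps (Theorem 6.1).

Our condition descends from those of Dobrushin (1968) and Vaserstein (1969). To the best of our knowledge, its closest use in reinforcement learning is by Qu et al. (2020). They treat factored actions, which we do not, but they need a known interaction graph and pay exponentially in the size of its neighborhoods.

The proof builds on several earlier ideas. Under product distributions, functions of small total influence are close to functions of few variables (Friedgut, 1998; Austin, 2016), and noise-stable functions are close to low-degree polynomials (Klivans et al., 2004; Blais et al., 2010). Kanade and Mossel (2015) proposed eigenvectors of a Markov chain as a replacement for polynomials. Sequential couplings and concentration under weak dependence go back to Marton (1996).

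Two difficulties are particular to our setting. The state distribution is unknown and is not a product. Also, a policy can concentrate on events that are rare under every fixed action sequence, so approximation on average is not enough for the optimal exponent. We address them with a trace bound for a sequential coupling, and with a lemma showing that a few interventions keep the coupling close with very high probability.

Section 2 gives the background. Sections 3 and 4 solve an approximation problem, first for a known network and then for an unknown one. Section 5 presents Fade-Hedge, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Background and Concepts

An FMDP has states $s\in[d]^n$, a finite action set $A$ with $|A|\ge2$, rewards $R(s,a)\in[0,1]$, and transitions
$$P(s'\mid s,a)=\prod_{i=1}^nP_{i,a}(s'_i\mid s).$$
The learner follows one trajectory from an arbitrary start state, and observes states and rewards. Its *return* at time $T$ is its average reward over the first $T$ steps. We write $U^*$ for the optimal long-run return, which is independent of the start state in all FMDPs considered here.

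The *learning time* of an algorithm on a class is the least $N$ such that its expected return is at least $U^*-\epsilon$ for every member of the class, every start state and every $T\ge N$.

For distributions, $|p-q|$ denotes total variation distance. For a function $f$ with real or distribution values, the *influence* $\mathrm{Inf}_j(f)$ is the largest value of $|f(x)-f(y)|$ over pairs that differ only in coordinate $j$. Hence
$$|f(x)-f(y)|\le\sum_j\mathrm{Inf}_j(f)\,\mathbf 1[x_j\ne y_j].$$
Define
$$C_{ij}=\max_a\mathrm{Inf}_j(P_{i,a}),\qquad r_j=\max_a\mathrm{Inf}_j(R(\cdot,a)).$$
The largest row sum of $C$ is the *Dobrushin coefficient*. For $0<\alpha<1$ and $\beta\ge1$, we call the FMDP *$(\alpha,\beta)$-fading* if the following holds.

**Condition F.** *For every integer $t\ge0$, $\;r^\top C^t\mathbf 1\le\beta\alpha^t$.*

The condition holds if the Dobrushin coefficient is at most $\alpha$ and $\sum_jr_j\le\beta$. It also holds if the column sums of $C$ are at most $\alpha$ and every $r_j\le\beta/n$. An average of $[0,1]$-valued rewards, one for each factor, has $r_j\le1/n$. Factors with no directed path to the reward are unrestricted. Condition F neither implies nor follows from bounded in-degree.

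We will unroll the DBN over a short window, which calls for a little more notation. A *kernel* is a function whose values are distributions on $[d]$. A *network* is an ordered list of nodes $v$ with kernels $p_v(\cdot\mid x_{<v})$, abbreviated $p_v(x)$. Its law is $\nu(x)=\prod_vp_v(x_v\mid x_{<v})$, and we use the same letter for the network and its law. Its influence matrix is $c_{vu}=\mathrm{Inf}_u(p_v)$. It has *depth* at most $H$ if $c^{H+1}=0$.

Fix $0<\rho<1$. For positive integer node weights $\omega_v$, let
$$\|f\|_\omega=\sum_u\omega_u\mathrm{Inf}_u(f).$$
A network is *stable* if $\|p_v\|_\omega\le\rho\omega_v$ for all $v$, that is, if $c\omega\le\rho\omega$. Put
$$g=1-\rho,\qquad\sigma=1-g/2,\qquad\Lambda=2/g,\qquad G=\sum_{t\ge0}(c/\sigma)^t.$$
Summing a geometric series, $c\omega\le\rho\omega$ gives
$$G\omega\le\Lambda\omega.\tag{1}$$

An *intervention* $I=(S,z)$ replaces the kernel of each $v\in S$ by a point mass at $z_v$. We write $\nu^I$ for the result. Interventions preserve stability, and
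$$\nu(x)\le\nu^{(S,z)}(x)\quad\text{whenever }x_S=z.\tag{2}$$
There are at most $(md+1)^k$ interventions on at most $k$ out of $m$ nodes.

## 3. The Known Network Problem

Suppose a stable network with $m$ nodes is known. We want to divide all kernels of bounded norm into few classes, so that kernels in one class nearly agree on almost every sample.

We perturb a sample $x$ into a nearby random sample $y$, and replace $f(x)$ by the average of $f(y)$. Section 3.1 shows how to keep $y$ close to $x$. Section 3.2 shows that the averaged functions lie near a space of small dimension.

### 3.1. Shadowing a Sample

Take two networks $\nu_p,\nu_q$ on the same nodes. For each $v$, $x_{<v}$ and $y_{<v}$, fix a coupling $\kappa_v$ of $p_v(x)$ and $q_v(y)$.

Given $x$ and a set $S$ of nodes, generate $y$ in node order. If $v\in S$, set $y_v=x_v$. Otherwise draw $y_v$ from $\kappa_v$ conditioned on its first coordinate being $x_v$. Call the resulting law $\Phi_S(x,\cdot)$. This is a node-by-node coupling of the intervened networks, so
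$$x\sim\nu_p^{(S,z)},\quad y\sim\Phi_S(x,\cdot)\quad\Longrightarrow\quad y\sim\nu_q^{(S,z)}.\tag{3}$$

With $S$ empty, an unusual $x$ can drive $y$ far away. Copying a few nodes, chosen according to $x$, prevents this. Define
$$k(\delta)=\lceil16g^{-2}\log(e/\delta)\rceil.$$

**Lemma 3.1.** *Let $c$ be nonnegative and strictly lower triangular, with $c\omega\le\rho\omega$. Suppose the two coordinates of $\kappa_v$ always differ with probability at most*
$$\eta\omega_v+\sum_uc_{vu}\mathbf 1[x_u\ne y_u].$$
*Let $w\ge0$ satisfy $\sum_v\omega_vw_v\le1$, and put $W=G^\top w$. Then there are sets $S(x)\subseteq\{v:W_v>\eta\}$ such that, with probability at least $1-\delta$ over $x\sim\nu_p$,*
$$|S(x)|\le k(\delta)\qquad\text{and}\qquad\mathbb E_{y\sim\Phi_{S(x)}(x,\cdot)}\sum_vw_v\mathbf 1[x_v\ne y_v]\le k(\delta)\eta.$$

*Proof.* We decide membership in $S(x)$ in node order. Given the earlier decisions, let $e_v$ be the probability, conditional on $x$, that $y_v\ne x_v$ if $v$ is not copied. Put $v$ in $S(x)$ exactly when $W_ve_v>\eta$. By induction, $e_v$ and this decision depend only on $x_{\le v}$. The actual probability of disagreement at $v$ is $e'_v=e_v\mathbf 1[v\notin S(x)]$.

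Let $Y_v=\min\{1,W_ve_v/\eta\}$ and $Y=\sum_vY_v$. Then
$$|S(x)|\le Y,\qquad\sum_vw_ve'_v\le\sum_vW_ve'_v\le\eta Y.$$
It remains to bound $Y$.

The conditional law of $y_{<v}$ depends only on $x_{<v}$. Averaging over $x_v$ therefore gives
$$\mathbb E[e_v\mid x_{<v}]\le\eta\omega_v+\sum_uc_{vu}e'_u.$$
By (1), $\sum_v\omega_vW_v\le\Lambda$. By the definition of $G$, $\sum_vW_vc_{vu}\le\sigma W_u$. Hence
$$Z:=\sum_v\mathbb E[Y_v\mid x_{<v}]\le\Lambda+\frac\sigma\eta\sum_uW_ue'_u\le\Lambda+\sigma Y.$$

Since $Y_v\in[0,1]$, successive conditioning gives $\mathbb E\exp(\lambda Y-(e^\lambda-1)Z)\le1$ for $\lambda>0$. Take $\lambda=g/4$, so that $e^\lambda-1\le\lambda(1+\lambda)$. By Markov's inequality, with probability at least $1-\delta$,
$$Y\le(1+g/4)(\Lambda+\sigma Y)+\frac4g\log\frac1\delta.$$
As $(1+g/4)\sigma\le1-g/4$, this yields $Y\le g^{-2}(10+16\log(1/\delta))\le k(\delta)$. □

### 3.2. Computation of the Trace

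We now couple a network $\nu$ with itself. At each node, use independent draws with probability $\eta$, and the maximal coupling otherwise. By the maximal coupling of $p$ and $q$ we mean the one that puts $\min(p,q)$ on the diagonal and couples the remainders independently.

These couplings satisfy the disagreement hypothesis of Lemma 3.1. Write $\Phi=\Phi_\emptyset$, and let $\Phi f(x)$ be the mean of $f(y)$ under $\Phi(x,\cdot)$.

**Lemma 3.2.** *Let $\nu$ have at most $m$ nodes, let $\ell\ge\eta^{-1}\log(md)$ be an even integer, and let $0<\xi<1$. The $[0,1]$-valued functions can be divided into at most $(3/\xi)^{e\xi^{-\ell}}$ classes such that $\|\Phi f-\Phi h\|_{L^2(\nu)}\le4\xi$ within each class.*

*Proof.* We have
$$\nu(x)\Phi(x,y)=\prod_v\kappa_v(x_v,y_v\mid x_{<v},y_{<v}),$$
which is symmetric in $x$ and $y$. So $\Phi$ is a self-adjoint Markov operator on $L^2(\nu)$.

Expand $\operatorname{tr}\Phi^\ell$ as a sum of nonnegative terms over cycles $x^1,\dots,x^\ell,x^1$ in the support of $\nu$. Fix all coordinates except the last in each $x^j$. Summing over the last coordinates contributes the trace of a product of $\ell$ stochastic matrices, each with at most $d$ rows and columns.

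Each of these matrices has the form $(1-\eta)E+\eta J$, where $E$ and $J$ are stochastic and $J$ has identical rows. Expand their product. Any product that contains a $J$ is stochastic with identical rows, so it has trace one. The remaining product has trace at most $d$. Thus the last node contributes a factor of at most $1+d(1-\eta)^\ell$. Removing the nodes one at a time,
$$\operatorname{tr}\Phi^\ell\le(1+de^{-\eta\ell})^m\le e.$$

Since $\ell$ is even, at most $e\xi^{-\ell}$ eigenvalues have absolute value at least $\xi$. Every $\Phi f$ is within $\xi$ of its projection onto their eigenspaces, and that projection has norm at most one. The unit ball in dimension $D$ has a $\xi$-net of size at most $(3/\xi)^D$. Classify $f$ by the net point nearest to the projection. □

Combining the two lemmas solves the known network problem. For use in Section 4, we need the solution to hold under small interventions as well.

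**Lemma 3.3.** *Let $\mu$ be a stable network with at most $m$ nodes and weights at most $M$. Let $b\ge1$, let $k\ge1$ be an integer, and let $0<\eta,\delta<1$. The kernels with $\|f\|_\omega\le b$ can be divided into at most $N$ classes such that, for $f,h$ in one class and every intervention $I$ on at most $k$ nodes,*
$$\Pr_{x\sim\mu^I}[\,|f(x)-h(x)|>b\eta\,]\le\delta.$$
*Here $\log N\le\exp\big(\eta^{-1}\,\mathrm{poly}(k,1/g,\log\frac{mdM}{\eta\delta})\big)$.*

*Proof.* Set
$$k'=k(\delta/2),\qquad\eta'=\frac{\eta}{5k'},\qquad\xi=\frac{\eta'\delta}{4d(md+1)^{k'}}.$$
For an intervention $I'$, let $\Phi^{I'}$ be the operator of Lemma 3.2 for $\mu^{I'}$, with rate $\eta'$. Classify $f$ by the following data:

1. the vector $w$ obtained by rounding each $\mathrm{Inf}_v(f)/(2b)$ up to a multiple of $1/(2mM)$;
2. for each intervention $I'$ on at most $k+k'$ nodes and each $j\in[d]$, the class of $f(j\mid\cdot)$ in Lemma 3.2 for $\mu^{I'}$.

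With $\ell=2\lceil\log(md)/\eta'\rceil$, the number of classes satisfies
$$\log N\le m\log(mM+1)+d(md+1)^{k+k'}e\xi^{-\ell}\log(3/\xi),$$
which has the stated form.

Let $f,h$ be in one class, and fix $I$. Their common vector $w$ satisfies $\sum_v\omega_vw_v\le1$. Apply Lemma 3.1 to two copies of $\mu^I$, with rate $\eta'$, and let $I(x)$ be the union of $I$ and $(S(x),x_{S(x)})$. Then $\Phi_{S(x)}(x,\cdot)=\Phi^{I(x)}(x,\cdot)$. With probability at least $1-\delta/2$, we have $|S(x)|\le k'$ and
$$|f(x)-\Phi^{I(x)}f(x)|\le2bk'\eta',\qquad|h(x)-\Phi^{I(x)}h(x)|\le2bk'\eta'.$$

For each fixed $I'$ on at most $k+k'$ nodes, item 2 gives $\mathbb E_{\mu^{I'}}|\Phi^{I'}f-\Phi^{I'}h|\le2d\xi$. Use (2), Markov's inequality, and a union bound over the possible values of $I(x)$. The probability that $|S(x)|\le k'$ and $|\Phi^{I(x)}f(x)-\Phi^{I(x)}h(x)|>\eta'$ is at most
$$(md+1)^{k'}\cdot2d\xi/\eta'=\delta/2.$$
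Outside the two exceptional events, $|f(x)-h(x)|\le4bk'\eta'+\eta'\le b\eta$. □

## 4. The Unknown Network Problem

We now allow an unknown network with any number of nodes. We construct one finite dictionary that serves all such networks.

The construction first selects a bounded set of important nodes and averages out the others. It then describes the important nodes in order. The kernels already chosen form a known network, so Lemma 3.3 leaves few choices for the next one. In this section $\tilde O$ hides a polynomial in $H$, $1/g$ and $\log(d/(\epsilon\delta))$.

**Theorem 4.1.** *Fix $d$, $\rho$, $H\ge1$ and $0<\epsilon,\delta<1$. Put $k=k(\delta/2)$, $\eta=\epsilon/(4k)$ and $M=\lceil1/\eta\rceil$. There is a finite set $\mathcal H$ of kernels, each with at most $m$ arguments, where*
$$\log m=\tilde O(1),\qquad\log|\mathcal H|\le\exp(\tilde O(1/\epsilon)),$$
*with the following property. Let $\nu$ be a stable network of depth at most $H$ with weights at most $M$, and let $o$ be a node. Then there are $h\in\mathcal H$ and a list $B_0$ of nodes preceding $o$ such that*
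$$\Pr_{x\sim\nu'}[\,|p_o(x)-h(x_{B_0})|>\epsilon\omega_o\,]\le\delta$$
*for every network $\nu'$ that differs from $\nu$ only in the kernels of nodes of weight $M$.*

*Proof.* **Step 1: parameters.** Let $X=d\Lambda kH/\eta$. For an absolute constant $c_0$, set
$$\theta=X^{-c_0},\qquad m=\lceil(1+\Lambda/\theta)^H\rceil,\qquad\delta_1=\frac{\eta\delta}{4m(md+1)^k}.$$
We have $2\eta^2/(d^2\theta\Lambda)\ge X^{c_0-2}$, while $\log(2d/\delta_1)=O(c_0kH\log X)=O(c_0X^2)$. So a large enough $c_0$ ensures
$$\theta\le\eta,\qquad2d\exp\Big(-\frac{2\eta^2}{d^2\theta\Lambda}\Big)\le\delta_1.\tag{4}$$
Both $\log m$ and $\log(1/\delta_1)$ are $\tilde O(1)$.

**Step 2: the important nodes.** Start from $\{o\}$. Whenever $i$ is in the set, add every $u$ with $G_{iu}>\theta\omega_i$. Call the final set $B$, and call the other nodes *light*.

By (1), each node adds at most $\Lambda/\theta$ nodes. Any new node is an ancestor of the node that added it, so the process ends within $H$ rounds and $|B|\le m$. The last node of $B$ is $o$. For every $i\in B$,
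$$G_{iu}\le\theta\omega_i\ \text{ for light }u,\qquad\sum_{u\text{ light}}G_{iu}^2\le\theta\Lambda\omega_i^2.\tag{5}$$

**Step 3: averaging out the light nodes.** For $i\in B$ and $z\in[d]^B$, let
$$f_i(z)=\mathbb E_{x\sim\nu^{(B,z)}}\,p_i(x).$$
This depends only on the coordinates of $z$ preceding $i$.

Compute it from $p_i$ by integrating out the light nodes in reverse order. Integrating out $v$ turns a function $f$ into a function $f'$ with
$$\mathrm{Inf}_v(f')=0,\qquad\mathrm{Inf}_u(f')\le\mathrm{Inf}_u(f)+c_{vu}\mathrm{Inf}_v(f)\quad(u\ne v).$$
By stability, $\|f'\|_\omega\le\|f\|_\omega$. Hence $\|f_i\|_\omega\le\rho\omega_i$.

The same recursion shows that $u$ has influence at most $\sum_{t\ge1}(c^t)_{iu}\le G_{iu}$ when its turn comes. Read in forward order, the intermediate functions form the Doob martingale of $p_i(x)$ under $\nu^{(B,z)}$. In each of the $d$ coordinates, its increment at $u$ has conditional range at most $G_{iu}$.

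A total variation distance above $\eta\omega_i/2$ forces a deviation above $\eta\omega_i/d$ in some coordinate. So the Azuma–Hoeffding inequality, (5) and (4) give, for every $z$,
$$\Pr_{x\sim\nu^{(B,z)}}[\,|p_i(x)-f_i(z)|>\eta\omega_i/2\,]\le\delta_1.\tag{6}$$

**Step 4: the dictionary.** We choose kernels $h_i$ for $i\in B$ in order. Each depends only on earlier nodes of $B$ and satisfies $\|h_i\|_\omega\le\rho\omega_i$.

The earlier choices form a stable network. Apply Lemma 3.3 to it with $b=\omega_i$, accuracy $\eta/2$, failure probability $\delta_1$ and intervention size $k$. In each class that contains a kernel of norm at most $\rho\omega_i$, fix one such representative. Let $h_i$ be the representative of the class of $f_i$.

The classes and representatives can be fixed as a function of the weights and the earlier choices alone. So at each node there are at most $M$ possible weights and $N$ possible representatives. Let $\mathcal H$ be the set of all last kernels obtainable from at most $m$ such choices. It does not depend on $\nu$, it contains $h_o$, and $|\mathcal H|\le m(MN)^m$. This gives the claimed size. We take $h=h_o$ and $B_0=B\setminus\{o\}$.

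**Step 5: accuracy in an auxiliary network.** Let $\bar\nu$ use the kernels $h_i$ on $B$ and the kernels $p_v$ elsewhere. Call $y$ *good* if $|p_i(y)-h_i(y)|\le\eta\omega_i$ for all $i\in B$, and *bad* otherwise.

Let $I$ be an intervention on at most $k$ nodes of $B$. Under $\bar\nu^I$, the nodes of $B$ do not depend on the light nodes. Conditioning on $y_B=z$ therefore gives exactly the law $\nu^{(B,z)}$. By (6) and Lemma 3.3, $\bar\nu^I(\text{bad})\le2m\delta_1$.

Define $q_i(y)=h_i(y)$ if $i\in B$ and $|p_i(y)-h_i(y)|\le\eta\omega_i$. In all other cases let $q_i(y)=p_i(y)$. Each good $y$ has the same probability under $\nu_q^I$ as under $\bar\nu^I$. Thus
$$\nu_q^I(\text{bad})\le2m\delta_1.\tag{7}$$

**Step 6: transfer to $\nu'$.** Apply Lemma 3.1 to $\nu'$ and $\nu_q$, using maximal couplings and the influence matrix $c$ of $\nu$. Its hypothesis holds at nodes of weight $M$ because $\eta M\ge1$. It holds at the other nodes because $|p_v(y)-q_v(y)|\le\eta\omega_v$ for every $y$. Use
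$$w_v=\frac{\mathrm{Inf}_v(p_o)+\mathrm{Inf}_v(h_o)}{2\omega_o}.$$
Then $\sum_v\omega_vw_v\le1$. For light $u$, the inequality $cG\le G$ and (5) give
$$W_u\le\frac{G_{ou}+\theta\|h_o\|_\omega}{2\omega_o}\le\theta\le\eta.$$
So $S(x)\subseteq B$ always. With probability at least $1-\delta/2$ over $x\sim\nu'$, we have $|S(x)|\le k$ and, by comparing $x$ with its shadow $y$,
$$|p_o(x)-h_o(x)|\le2k\eta\omega_o+\eta\omega_o+\Phi_{S(x)}(x,\text{bad}).$$

By (2), (3) and (7),
$$\mathbb E_{x\sim\nu'}\big[\mathbf 1[|S(x)|\le k]\,\Phi_{S(x)}(x,\text{bad})\big]\le(md+1)^k\cdot2m\delta_1=\eta\delta/2.$$
By Markov's inequality, the last term of the previous bound is at most $\eta$ outside a further event of probability $\delta/2$. The total is then at most $(2k+2)\eta\omega_o\le\epsilon\omega_o$. □

The exponent depends only polynomially on $\log(1/\delta)$. This is what allows us to pass from fixed action sequences to policies.

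## 5. Fade-Hedge

We now return to an $(\alpha,\beta)$-fading FMDP. Increasing $\alpha$ preserves Condition F, so assume $\alpha\ge1/4$. Put
$$\rho=\sqrt\alpha,\qquad\Delta=\frac{2\beta}{1-\alpha},\qquad w^\top=\sum_{t\ge0}r^\top C^t.$$
Then $w^\top C^t\mathbf 1\le(\Delta/2)\rho^{2t}$ for all $t\ge0$. From here on, $\tilde O$ hides a polynomial in $1/(1-\alpha)$ and $\log(d|A|\beta/\epsilon)$.

We first show that the optimal action values have small influence. We then use the dictionary to approximate them.

**Lemma 5.1.** *There are functions $V,Q$ with values in $[0,\Delta]$ such that*
$$Q(s,a)=R(s,a)+\mathbb E[V(s')\mid s,a],\qquad U^*+V(s)=\max_aQ(s,a),$$
*and $\mathrm{Inf}_j(Q(\cdot,a))\le w_j$ for all $j,a$.*

*Proof.* Suppose a function $V$ has influences at most $w$. Coupling each next-state factor maximally shows that $\mathbb E[V(s')\mid s,a]$ has influences at most $C^\top w$. We have $r+C^\top w=w$, and a maximum over actions preserves a common influence bound. By value iteration, every optimal discounted value function $V_\gamma$ has influences at most $w$. Its range therefore has length at most $\Delta/2$.

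Along a subsequence $\gamma\to1$, both $V_\gamma-\min V_\gamma$ and $(1-\gamma)\min V_\gamma$ converge. Their limits satisfy the displayed equations, with $0\le Q\le1+\Delta/2\le\Delta$. Summing the equations along a trajectory shows that the limiting constant is the optimal long-run return from every state. □

For a window length $H$, set
$$\epsilon_0=\frac{\epsilon g}{48\Delta},\qquad\delta_0=\frac{\epsilon}{8\Delta|A|^{H+1}}.$$
Take $M$, $m$ and $\mathcal H$ from Theorem 4.1 with parameters $\epsilon_0,\delta_0$ and depth $H+1$. Choose the least $H\ge1$ for which $M\rho^H\le1$. Since $M$ grows only linearly with $H$, we have $H=\tilde O(1)$.

A *window policy* specifies, for each $u\in A^H$ and $a\in A$, a kernel $h_{u,a}\in\mathcal H$ and a list of arguments among the factors of the last $H+1$ states. It plays a fixed action for its first $H$ steps. Afterwards, if its last $H$ actions were $u$, it plays the $a$ that maximizes the probability $h_{u,a}$ gives to the value 1. Ties are broken in a fixed order. The class $\Pi$ of window policies satisfies
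$$\log|\Pi|\le|A|^{H+1}\big(m\log(n(H+1))+\log|\mathcal H|\big)\le\exp(\tilde O(\beta/\epsilon))\log(2n).\tag{8}$$

**Lemma 5.2.** *Let $L_0=\lceil4\Delta(H+1)/\epsilon\rceil$. Some $\pi^\circ\in\Pi$ has expected $L$-step return at least $U^*-\epsilon/2$, from every start state and for every $L\ge L_0$.*

*Proof.* Fix $u$ and $a$. Unroll the DBN under the actions $u$ into layers $s_0,\dots,s_H$. Add a last node $o$ that equals 1 with probability $Q(s_H,a)/\Delta$, and 2 otherwise. Give the layers the weight vectors
$$\omega^{(0)}=M\mathbf 1,\qquad\omega^{(t)}=\min\{M\mathbf 1,\ \lfloor\mathbf 1+C\omega^{(t-1)}/\rho\rfloor\},$$
where all operations are coordinatewise. Let $\omega_o=\lceil2/g\rceil$, which is at most $3/g$ and less than $M$.

Iterating $\omega^{(t)}\le\mathbf 1+C\omega^{(t-1)}/\rho$ gives
$$\|p_o\|_\omega\le\frac{w^\top\omega^{(H)}}{\Delta}\le\frac12\Big(\sum_{t<H}\rho^t+M\rho^H\Big)\le\frac1g\le\rho\omega_o.$$
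Every other node of weight less than $M$ satisfies the stability inequality by construction. Replace the kernels of the nodes of weight $M$ by fixed point masses. This gives a stable network $\nu$.

For any start state $s_0$, the true unrolled network differs from $\nu$ only at nodes of weight $M$. Theorem 4.1 therefore supplies one kernel $h_{u,a}$ and one argument list such that, for every $s_0$,
$$|\Delta\,h_{u,a}(1\mid\cdot)-Q(s_H,a)|\le\Delta\epsilon_0\omega_o\le\epsilon/16,$$
except with probability $\delta_0$ under the fixed actions $u$. Let $\pi^\circ$ use these choices.

Now run $\pi^\circ$, and condition on the history up to the first state of a window. The policy is deterministic. So the probability of seeing the actions $u$ together with a given sequence of states is at most the probability of that sequence under the fixed actions $u$. By a union bound over $u$ and $a$, all estimates at the end of the window are accurate except with probability $|A|^{H+1}\delta_0=\epsilon/(8\Delta)$.

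Hence, after the first $H$ steps, the gap $\max_aQ(s_t,a)-Q(s_t,a_t)$ has mean at most $\epsilon/8+\epsilon/8$. Summing the equations of Lemma 5.1, the expected total reward is at least
$$LU^*-\Delta-H\Delta-L\epsilon/4\ge L(U^*-\epsilon/2).\qquad\square$$

It remains to compete with $\pi^\circ$ without resets. Like the algorithm of Chakraborty and Stone (2011), Fade-Hedge mixes regular and exploratory phases. It evaluates all policies from the same random trajectories (Kearns et al., 1999), and combines them by exponential weights (Auer et al., 2002).

**Algorithm 1: Fade-Hedge**

**input:** $\alpha,\beta,\epsilon$

1. Set $L=L_0$, $\Gamma=8|A|^L/\epsilon$ and $\lambda=\epsilon/(2\Gamma^2)$. Let $\mu_1$ be uniform on $\Pi$.
2. For each phase $j=1,2,\dots$ of $L$ steps:
   - With probability $\epsilon/8$, explore by playing independent uniform actions. Otherwise draw $\pi\sim\mu_j$ and follow it.
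   - Let $X_j$ be the average reward of the phase.
   - Set $\hat v_j(\pi)=\Gamma X_j$ if the phase was exploratory and all its actions agree with $\pi$. Otherwise set $\hat v_j(\pi)=0$.
   - Update $\mu_{j+1}(\pi)\propto\mu_j(\pi)e^{\lambda\hat v_j(\pi)}$.

We can now state our main result.

**Theorem 5.3.** *Let $0<\epsilon,\delta<1$. In every $(\alpha,\beta)$-fading FMDP, of any in-degree and from any start state, with probability at least $1-\delta$ the return of Fade-Hedge is at least $U^*-\epsilon$ at all times*
$$T\ge\exp(\tilde O(\beta/\epsilon))\,\log(2n/\delta).$$
*For fixed $\alpha,\beta,\epsilon,d$ and $|A|$, each step takes a number of arithmetic operations polynomial in $n$.*

*Proof.* Let $v_j(\pi)$ be the expected $L$-step return of $\pi$ from the first state of phase $j$. Given the past, $\hat v_j(\pi)$ lies in $[0,\Gamma]$ and has mean $v_j(\pi)$.

For any sequence of gains in $[0,\Gamma]$, exponential weights satisfies
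$$\sum_{j\le J}\big(\hat v_j(\pi^\circ)-\langle\mu_j,\hat v_j\rangle\big)\le\frac{\log|\Pi|}{\lambda}+\frac{\lambda\Gamma^2J}{8}\tag{9}$$
(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The right side is at most $\epsilon J/8$ once $J\ge32\Gamma^2\epsilon^{-2}\log|\Pi|$.

Let $D_j=X_j-\langle\mu_j,\hat v_j\rangle+\hat v_j(\pi^\circ)$. The conditional mean of $X_j$ is at least $\langle\mu_j,v_j\rangle-\epsilon/8$. By Lemma 5.2, that of $D_j$ is at least $U^*-5\epsilon/8$. Also, $D_j$ lies in an interval of length $3\Gamma$. By Azuma–Hoeffding,
$$\sum_{j\le J}D_j\ge J(U^*-3\epsilon/4)$$
except with probability $\exp(-J\epsilon^2/(288\Gamma^2))$. These probabilities sum to at most $\delta$ over $J\ge J_0$, for a suitable
$$J_0=O\Big(\frac{\Gamma^2}{\epsilon^2}\log\frac{\Gamma|\Pi|}{\epsilon\delta}\Big).$$

Together with (9), this gives $\sum_{j\le J}X_j\ge J(U^*-7\epsilon/8)$ for all $J\ge J_0$. An unfinished phase lowers the return by at most $1/J\le\epsilon/8$. Since $L$ and $\log\Gamma$ are $\tilde O(\beta/\epsilon)$, the bound on $T$ follows from (8).

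For fixed parameters, $\mathcal H$ is a finite table independent of $n$, and the policies use only the ordering of its entries. By (8), $|\Pi|$ is polynomial in $n$. So the update can be done by enumeration. □

Running with accuracy $\epsilon/2$ and taking $\delta=\epsilon/2$ bounds the learning time by $\exp(\tilde O(\beta/\epsilon))\log(2n)$. The inputs $\alpha$, $\beta$ and $\epsilon$ can also be removed.

**Corollary 5.4.** *One algorithm, given only $n$, $d$ and $A$, has learning time at most $\exp(\tilde O(\beta/\epsilon))\log^4(2n)$ on $(\alpha,\beta)$-fading FMDPs, for all $\alpha,\beta,\epsilon$ simultaneously.*

*Proof.* Restart in stages of length $\tau=1,2,4,\dots$. In each stage use
$$L=\Big\lfloor\frac{\log\tau}{8\log|A|}\Big\rfloor,\qquad\lambda=\tau^{-5/8},$$
exploration probability $\tau^{-1/8}$, and $\Gamma=\tau^{1/8}|A|^L\le\tau^{1/4}$.

Consider the parameter triples for which $1/(1-\alpha)$, $\beta$ and $1/\epsilon$ are integers at most $\tau$. Use the union of those of their policy classes that have log-size at most $\tau^{1/4}$. Act arbitrarily if $L=0$ or the union is empty.

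Round the true parameters conservatively to this grid. By (8), there is a $\tau_0=\exp(\tilde O(\beta/\epsilon))\log^4(2n)$ beyond which the union contains $\pi^\circ$ and $L\ge L_0$. Taking expectations in (9), the first $t$ steps of such a stage earn at least $t(U^*-\epsilon/2)-O(\tau^{7/8}\log\tau)$. The earlier stages last at most $2\tau_0$ steps in total. Summing over stages gives the claim. □

## 6. Lower Bounds

We now show that the exponent and the threshold are both necessary. All instances below have factors and actions in $\{-1,1\}$, and a known reward with $\sum_jr_j=1$. All their transition probabilities are positive, so every policy is ergodic. Unused factors are independent fair coins.

**Theorem 6.1.** *Let $\epsilon\le1/32$. The learning time of every algorithm satisfies the following bounds.*

1. *If $k=\lfloor\alpha\beta/(8\epsilon)\rfloor$ satisfies $1\le k<n$, then on $(\alpha,\beta)$-fading FMDPs it is at least $\max\{2^{k-1},\ \log_3((n-1)/4)\}$.*
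2. *Let $0.9\le\alpha\le1$, $n\ge2$ and $k=\min\{n-1,\lfloor1/(10(1-\alpha))\rfloor\}$. On FMDPs with Dobrushin coefficient at most $\alpha$, it is at least $e^{k/8}/(20k)$. At $\alpha=1$ this is $e^{\Omega(n)}$.*
3. *Fix $\alpha>1$. On FMDPs with Dobrushin coefficient at most $\alpha$, it is $\exp(\Omega(\sqrt{n/\log n}))$. This holds even if an optimal policy reaches its stationary law exactly in $O(\log n)$ steps.*

*Proof.* **Part 1.** Let $x\in\{-1,1\}^k$ be redrawn uniformly at every step. A further factor $y$ becomes 1 with probability $1/2+4\epsilon a\,\phi(x)$, where $\phi$ is an unknown sign function. The reward is $\mathbf 1[y=1]$, and initially $y=-1$.

Here $r^\top C\mathbf 1\le8\epsilon k\le\alpha\beta$ and $r^\top C^2=0$, so Condition F holds. Also $U^*=1/2+4\epsilon$.

Draw $\phi$ uniformly. At each of the first $2^{k-1}$ steps, $x$ is new with probability at least $1/2$. When it is new, $\phi(x)$ is a fair sign independent of the action. Hence $\mathbb E[a\phi(x)]\le1/2$, and the expected return is at most $U^*-2\epsilon$.

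For the other bound, let $x$ have $n-1$ coordinates and let $\phi(x)=x_J$ for a uniformly random $J$. Each observation changes a likelihood ratio by a factor of at most 3. So during the first $\log_3((n-1)/4)$ steps, every posterior probability $q_j$ of $J=j$ is at most $1/4$. Since $x$ is fresh,
$$\mathbb E[ax_J\mid q]\le\mathbb E\Big[\Big|\sum_jq_jx_j\Big|\ \Big|\ q\Big]\le\Big(\sum_jq_j^2\Big)^{1/2}\le\frac12.$$
The same bound on the return follows.

**Part 2.** Let $x_1,\dots,x_k$ be a noisy shift register. At each step $x_1$ copies the action and $x_{j+1}$ copies $x_j$. Each copy is independently replaced by a fair sign with probability $1/(10k)$. These rows of $C$ sum to at most $1-1/(10k)\le\alpha$.

Hide a word $z\in\{-1,1\}^k$, with cyclic shifts $z^{(1)},\dots,z^{(k)}$. The factor $y$ becomes 1 with probability
$$\frac14+\frac14\max_i\Big(\frac{\langle z^{(i)},x\rangle}{k}-\frac12\Big)_+.$$
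Its row of $C$ sums to at most $1/2$. Again the reward is $\mathbf 1[y=1]$, and initially $y=-1$.

Feeding the word into the register periodically keeps the expected correlation with one of its shifts at least $(1-1/(10k))^k\ge0.9$. Thus $U^*\ge0.35$.

Draw $z$ uniformly. Couple the learner's run with a run in which $y$ always has probability $1/4$. The runs agree until some correlation exceeds $1/2$. The second run is independent of $z$, so by Hoeffding's inequality this happens within $T$ steps with probability at most $Tke^{-k/8}$. For $T\le e^{k/8}/(20k)$, the expected return is at most $1/4+1/20<U^*-\epsilon$.

**Part 3.** Take $x$ and a uniformly random $\phi$ as in Part 1, now with any $k\ge2$. Add $D=1+\lceil\log_\alpha k\rceil$ layers of $m$ factors each, where $m$ is the least even integer at least $(4\alpha^2k/(\alpha-1))^2$.

Each factor of the first layer is drawn with mean $a\phi(x)/k$. Each factor of a later layer has mean $\alpha$ times the average of the preceding layer, clipped to $[-1/2,1/2]$. All rows of $C$ sum to at most $\alpha$. The reward is the fraction of ones in the last layer.

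Follow an input $a\phi(x)=1$ through the layers. Without sampling noise, the last average would be $1/2$. Each layer multiplies the expected absolute error by at most $\alpha$ and adds at most $m^{-1/2}$. The final expected error is therefore at most
$$\frac{\alpha^D}{(\alpha-1)\sqrt m}\le\frac14.$$
So the last average has some mean $\zeta\ge1/4$. By symmetry, the reward $D$ steps after an action has conditional mean $(1+\zeta a\phi(x))/2$.

The policy $a=\phi(x)$ is thus optimal, with $U^*=(1+\zeta)/2$, and it reaches its stationary law in $D$ steps. Start with every layer balanced, so that the first $D$ rewards have mean $1/2$. As in Part 1, the expected return at time $2^{k-1}$ is at most $1/2+\zeta/4\le U^*-1/16$. The construction uses $k+Dm=O(k^2\log k)$ factors, which gives the claim. □

## 7. Conclusion and Future Work

When influence on the reward fades geometrically, an FMDP can be learned without any bound on its in-degree. For fixed $\alpha$, $d$ and $|A|$, the exponent of the sample complexity is $\beta/\epsilon$ up to logarithmic factors, and the dependence on the number of factors is logarithmic. For rewards of total influence at most one and small constant accuracy, learning changes from logarithmic to exponential in $n$ exactly when the bound on the Dobrushin coefficient reaches one.

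Fade-Hedge learns a policy and does not recover the DBN. It is also not a practical algorithm, because it enumerates a very large policy class, and the degree of its polynomial running time grows quickly with $1/\epsilon$. Natural next steps are to reduce that degree, to determine the exact dependence on $1-\alpha$ and $|A|$, and to treat networks that combine a few persistent strong interactions with many weak ones.
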